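# Stable Convergence of Hybrid Viscosity Iterations and Well-Posedness of Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an m-accretive operator with a zero. We study the hybrid viscosity iteration for $A$ with an arbitrary nonexpansive mapping $f$ in place of the usual contraction. Under mild control conditions, with vanishing nonsummable viscosity weights, we characterize in two settings the pairs $(A,f)$ for which the iteration converges stably. In a uniformly convex space with a uniformly Gâteaux differentiable norm, suppose that the associated variational inequality has a nonempty bounded solution set. Then the iterates approach this set under all vanishing nonexpansive perturbations of $f$ if and only if the inequality is well posed. In a uniformly smooth space, we give a necessary and sufficient condition for strong convergence to a zero $z$ when the resolvents are also perturbed, with $z$ kept fixed. This condition is sufficient in every smooth reflexive space, and the result contains the strong convergence theorem of Ceng, Petruşel and Wong.

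*Key words and phrases:* viscosity approximation, m-accretive operator, nonexpansive mapping, well-posedness, paramonotonicity.

## 1. Introduction

Let $X$ be a real, smooth and reflexive Banach space with normalized duality mapping $J$. Let $A$ be an m-accretive operator in $X$ with resolvents $J_r=(I+rA)^{-1}$ and with $F:=A^{-1}0\neq\emptyset$. Let $C$ be a closed convex set containing $D(A)$, let $f:C\to C$ be nonexpansive, and put $B=I-f$. These assumptions are in force throughout.

Given $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, $\{r_n\}\subset(0,\infty)$ and $x_0\in C$, the hybrid viscosity iteration is

$$
\begin{cases} y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases}\tag{1.1}
$$

It descends from the viscosity method of Moudafi [12] and Xu [22], and is meant to solve the variational inequality

$$
z\in F,\qquad \langle Bz,J(z-p)\rangle\le0\quad\forall p\in F.\tag{1.2}
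$$

We denote the solution set of (1.2) by $S$. Ceng, Petruşel and Wong obtained the following result.

**Theorem CPW** ([5, Theorem 3.1]). *Suppose that $X$ is uniformly smooth or has a weakly continuous duality map, that $C=\overline{D(A)}$, and that $f$ is a contraction with constant $c\in(0,1)$. Suppose also that*

1. *$\beta_n\le1-c$ for large $n$, and $\sum\beta_n=\infty$;*
2. *$0<\liminf\alpha_n\le\limsup\alpha_n<1$;*
3. *the consecutive differences of $\beta_n/(1-(1-\beta_n)\alpha_n)$ tend to $0$;*
4. *$\inf r_n>0$ and $r_{n+1}-r_n\to0$.*

*Then (1.1) converges strongly to the solution of (1.2) if and only if $\beta_n(f(x_n)-x_n)\to0$.*

For constant $f$, the control conditions have since been relaxed by Wang and Cui [20] in Hilbert spaces, and by Aoyama and Toyoda [1] in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Suzuki [18] showed how to pass from constant mappings to Meir–Keeler contractions; see also [8].

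For merely nonexpansive $f$, (1.2) is a hierarchical fixed point problem in the sense of Moudafi and Maingé [13]. The results closest to ours are those of Ogura and Yamada [14] and Cabot [4], who proved in Euclidean spaces that related iterations approach the solution set. In infinite-dimensional Hilbert spaces one commonly assumes an error bound or a summability condition of Attouch–Czarnecki type [2]; see [23] for a recent instance. Lemaire [9] used well-posedness to obtain strong convergence of iterative methods.

In this paper we determine what is required of the pair $(A,f)$ if convergence is to survive vanishing perturbations. Assume the control conditions (C1)–(C3) of Section 2, which are weaker than those of Theorem CPW, and let $\beta_n\to0$.

- Theorem 3.1 gives a sufficient condition for strong convergence to a point $z\in F$. In uniformly smooth spaces it is also necessary for convergence under all perturbations of $f$ and all perturbations of the resolvents that fix $z$. The sufficiency part also treats nonvanishing $\beta_n$ and contains Theorem CPW.
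- Theorem 3.2 concerns uniformly convex spaces with a uniformly Gâteaux differentiable norm, with $S$ nonempty and bounded. The iterates approach $S$ under all perturbations of $f$ alone exactly when (1.2) is well posed in a Levitin–Polyak sense [10]. No uniqueness, compactness or error bound is assumed.

The main step for Theorem 3.2 is a Banach space form of paramonotonicity, a Hilbert space notion going back to Bruck [3] (see also [6]). The Hilbert space argument depends on the linearity of $J$. Lemma 2.8 replaces it, and Remark 3.2 shows that uniform smoothness alone would not suffice for this step.

## 2. Preliminaries

Let $\mathcal Z$ denote the set of bounded sequences $\{v_k\}\subset C$ with $v_k-J_1v_k\to0$. We write $d(x,D)$ for the distance from $x$ to a set $D$.

The first lemma is standard; its second part follows from the resolvent identity.

**Lemma 2.1.**

(i) *$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for $x,y\in X$.*

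(ii) *For $r,s>0$, $\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|$. Hence $\|x-J_sx\|\le(2+s/r)\|x-J_rx\|$.*

(iii) *$\langle Bx-By,J(x-y)\rangle\ge0$ for $x,y\in C$.*

**Lemma 2.2** ([21]). *Let $X$ be uniformly convex and $R>0$. There is a continuous strictly increasing function $g$ with $g(0)=0$ such that, for $\|a\|,\|b\|\le R$ and $t\in[0,1]$,*

$$
\|ta+(1-t)b\|^2\le t\|a\|^2+(1-t)\|b\|^2-t(1-t)g(\|a-b\|),
$$

$$
\langle a-b,Ja-Jb\rangle\ge g(\|a-b\|).
$$

**Lemma 2.3** ([17]). *Let $\{x_n\},\{u_n\}$ be bounded and $x_{n+1}=(1-\lambda_n)x_n+\lambda_nu_n$, where $0<\liminf\lambda_n\le\limsup\lambda_n<1$. If $\limsup(\|u_{n+1}-u_n\|-\|x_{n+1}-x_n\|)\le0$, then $u_n-x_n\to0$.*

The norm of $X$ is uniformly Gâteaux differentiable exactly when

$$
x\mapsto\langle w,Jx\rangle\ \text{ is uniformly continuous on bounded sets, for each } w\in X.\tag{2.1}
$$

We say that $X$ is of *class* (R) if (2.1) holds and every nonempty bounded closed convex subset of $X$ has the fixed point property for nonexpansive mappings. This class contains the uniformly smooth spaces and the uniformly convex spaces satisfying (2.1); see [7].

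It also contains the reflexive spaces with a weakly continuous duality map $J_\varphi$. There the fixed point property follows from Opial's property. Moreover, if $\{a_k\}$ is bounded and $a_k-b_k\to0$, passage to weakly convergent subsequences gives $J_\varphi a_k-J_\varphi b_k\rightharpoonup0$. Since $Jx=\|x\|J_\varphi x/\varphi(\|x\|)$ for $x\ne0$, this yields (2.1).

**Lemma 2.4.** *Let $X$ be of class* (R). *Then $Qu:=\lim_{t\to\infty}J_tu$ defines a nonexpansive mapping $Q:X\to F$, and*

$$
\limsup_k\langle u-Qu,J(q_k-Qu)\rangle\le0\qquad\forall u\in X,\ \{q_k\}\in\mathcal Z.\tag{2.2}
$$

*Moreover, $S=\operatorname{Fix}(Q\circ f)$.*

*Proof.* The existence of the limit in $F$ is the theorem of Reich [15], in the form given by Takahashi and Ueda [19]. For (2.2) we argue as in [16]. Since $(u-J_tu)/t\in AJ_tu$ and $q_k-J_1q_k\in AJ_1q_k$, accretivity gives

$$
\limsup_k\langle u-J_tu,J(J_1q_k-J_tu)\rangle\le0.
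$$

Let $t\to\infty$ and use (2.1).

In particular, $z=Qu$ satisfies $\langle u-z,J(p-z)\rangle\le0$ for all $p\in F$. Adding two such inequalities shows that no other point of $F$ does. Thus $z\in S$ if and only if $z=Qf(z)$. ∎

We use the following control conditions:

**(C1)** $\limsup\alpha_n<1$, $\limsup\beta_n<1$ and $\inf r_n>0$;

**(C2)** $\sum\beta_n=\infty$;

**(C3)** either $X$ is uniformly convex, or $\liminf\alpha_n>0$ and $r_{n+1}/r_n\to1$.

For nonexpansive mappings $f_n,G_n:C\to C$, consider the scheme

$$
x_{n+1}=U_nx_n,\qquad U_n:=\beta_nf_n+(1-\beta_n)\big(\alpha_nI+(1-\alpha_n)G_n\big).\tag{2.3}
$$

We call $(f_n,G_n)$ a *perturbation* if $f_n-f\to0$ and $G_n-J_{r_n}\to0$ uniformly on bounded subsets of $C$. No rate is required, and (1.1) is a special case. Each $U_n$ is a nonexpansive self-mapping of $C$, and

$$
U_n=T_n-\beta_n(I-f_n),\qquad T_n:=(1-\lambda_n)I+\lambda_nG_n,\qquad\lambda_n:=(1-\beta_n)(1-\alpha_n).
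$$

Under (C1), $\liminf\lambda_n>0$.

The next lemma examines the steps at which a distance fails to decrease, in the spirit of Maingé [11]. It does not require $f_n\to f$.

**Lemma 2.5.** *Assume* (C1) *and* (C3), *and let $G_n-J_{r_n}\to0$ uniformly on bounded sets. Let $\{x_n\},\{p_n\}\subset C$ be bounded, put $x_n^+=U_nx_n$, and suppose that*

$$
x_{n+1}-x_n^+\to0,\qquad\beta_n(x_n-f_n(x_n))\to0,\qquad\eta_n:=\|p_n-G_np_n\|\to0.
$$

*For every $E\subset\mathbb N$, at least one of the following holds.*

(i) *There are $\delta,M>0$ such that, for all large $n\in E$,*

$$
\|x_n^+-p_n\|^2\le\|x_n-p_n\|^2-\delta\beta_n+M\eta_n.
$$

(ii) *Along some infinite subset of $E$ we have $\beta_n>0$, $\{x_n^+\}\in\mathcal Z$, and*

$$
\|x_n^+-p_n\|^2\ge\|x_n-p_n\|^2-\beta_n,\qquad\limsup\langle x_n^+-f_n(x_n^+),J(x_n^+-p_n)\rangle\le0.
$$

*Proof.* Since $\|T_nx_n-p_n\|\le\|x_n-p_n\|+\eta_n$, Lemma 2.1(i) gives $M>0$ with

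$$
\|x_n^+-p_n\|^2\le\|x_n-p_n\|^2+M\eta_n-2\beta_n\langle x_n-f_n(x_n),J(x_n^+-p_n)\rangle.\tag{2.4}
$$

If (i) fails, there are $n_1<n_2<\cdots$ in $E$ such that

$$
\|x_n^+-p_n\|^2>\|x_n-p_n\|^2+M\eta_n-\beta_n/k\qquad(n=n_k).\tag{2.5}
$$

For $n=n_k$ it follows that $\beta_n>0$ and that the pairing in (2.4) is less than $1/(2k)$.

It now suffices to prove that $x_n-J_{r_n}x_n\to0$ along $\{n_k\}$. Indeed, we then have $x_n^+-x_n\to0$ along $\{n_k\}$, and (ii) follows from Lemma 2.1(ii) and the fact that $I-f_n$ is 2-Lipschitz. Note that

$$
x_n^+=(1-\lambda_n)x_n+\lambda_nJ_{r_n}x_n+o(1).\tag{2.6}
$$

*Case 1: $X$ is uniformly convex.* Put $a_n=x_n-p_n$ and $c_n=J_{r_n}x_n-J_{r_n}p_n$. By accretivity, the convex function $t\mapsto\|c_n+t(a_n-c_n)\|$ attains its minimum over $[0,\infty)$ at $0$, so it is nondecreasing there. Fix $\lambda\in(0,\liminf\lambda_n)$. Since $p_n-J_{r_n}p_n\to0$, (2.5), (2.6) and Lemma 2.2 give, along $\{n_k\}$,

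$$
\begin{aligned}
\|a_n\|^2-o(1)&\le\|(1-\lambda_n)a_n+\lambda_nc_n\|^2\le\|(1-\lambda)a_n+\lambda c_n\|^2\\
&\le\|a_n\|^2-\lambda(1-\lambda)g(\|a_n-c_n\|).
\end{aligned}
$$

Hence $a_n-c_n\to0$ along $\{n_k\}$, as required.

*Case 2: $\liminf\alpha_n>0$ and $r_{n+1}/r_n\to1$.* Here $\limsup\lambda_n<1$. By (2.6), for large $n$ we can write $x_{n+1}=(1-\lambda_n)x_n+\lambda_nu_n$ with $u_n-J_{r_n}x_n\to0$. Lemma 2.1(ii) gives $\|u_{n+1}-u_n\|\le\|x_{n+1}-x_n\|+o(1)$, and Lemma 2.3 applies. ∎

**Lemma 2.6.** *Assume* (C1)–(C3). *Let $D\subset F$ be nonempty, bounded, closed and convex, and suppose that*

$$
\{v_k\}\in\mathcal Z,\quad\{p_k\}\subset D,\quad\limsup\langle Bv_k,J(v_k-p_k)\rangle\le0\quad\Longrightarrow\quad d(v_k,D)\to0.\tag{2.7}
$$

*Let $\{x_n\}$ be generated by (2.3) with a perturbation whose mappings $G_n$ fix every point of $D$.*

(i) *If $\{x_n\}$ is bounded and $\beta_nBx_n\to0$, then $d(x_n,D)\to0$.*

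(ii) *If $\beta_n\to0$, then $\{x_n\}$ is bounded, and so $d(x_n,D)\to0$.*

*Proof.* Write $d(x)=d(x,D)$. Let $\{u_n\}\subset C$ be any bounded sequence with $u_{n+1}-U_nu_n\to0$ and $\beta_nBu_n\to0$, and let $\varepsilon>0$. Apply Lemma 2.5 to $\{u_n\}$, with $p_n$ a nearest point of $D$ to $u_n$ and $E=\{n:d(U_nu_n)\ge\varepsilon\}$. Here $\eta_n=0$, and the second alternative contradicts (2.7). Thus there is $\delta>0$ such that, for large $n$,

$$
d(U_nu_n)\ge\varepsilon\quad\Longrightarrow\quad d(U_nu_n)^2\le d(u_n)^2-\delta\beta_n.\tag{2.8}
$$

(i) Take $u_n=x_n$. By (2.8) and (C2), $d(x_m)<\varepsilon$ for arbitrarily large $m$. By (2.8) again, this inequality then persists for all $n\ge m$.

(ii) Define an auxiliary sequence, starting from $u_0\in D$. If $d(U_nu_n)\le1$, put $u_{n+1}=U_nu_n$. Otherwise take a nearest point $q\in D$ to $U_nu_n$, and let $u_{n+1}$ be the point of the segment $[q,U_nu_n]$ at distance $1$ from $q$.

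Then $d(u_n)\le1$ for all $n$. Since $T_n$ is nonexpansive and fixes $D$,

$$
d(U_nu_n)\le1+\beta_n\|u_n-f_n(u_n)\|=1+o(1).
$$

Hence $u_{n+1}-U_nu_n\to0$, and (2.8) with $\varepsilon=1$ shows that $d(U_nu_n)\le1$ for large $n$. So $u_{n+1}=U_nu_n$ eventually. From then on $\|x_n-u_n\|$ is nonincreasing, and $\{x_n\}$ is bounded. ∎

The necessity parts of both theorems come from the following construction.

**Lemma 2.7.** *Assume* (C1)–(C3) *and $\beta_n\to0$. Let $D\subset F$ be nonempty and bounded, and let $\{v_k\}\in\mathcal Z$ satisfy $d(v_k,D)\ge2\rho>0$. Suppose that one of the following holds:*

(a) *$\liminf_i\langle Bv_{k(i)},J(q_i-v_{k(i)})\rangle\ge0$ whenever $k(i)\to\infty$ and $\{q_i\}\in\mathcal Z$;*

(b) *$X$ is uniformly smooth, $D=\{z\}$, and $\limsup\langle Bv_k,J(v_k-z)\rangle\le0$.*

*Then for each $x_0\in C$ there is a perturbation for which $d(x_n,D)\ge\rho$ infinitely often. It satisfies $G_n=J_{r_n}$ in case* (a), *and $G_nz=z$ in case* (b).

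*Proof.* Split $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$ with $\sum_{n\in I_i}\beta_n\ge i$. By Lemma 2.1(ii), we can choose $k_i\ge i$ with

$$
\sum_{n\in I_i}\|v_{k_i}-J_{r_n}v_{k_i}\|\le1/i.
$$

Put $p_n=v_{k_i}$ for $n\in I_i$, and $\theta_n=\|p_n-J_{r_n}p_n\|$. Then $\theta_n\to0$.

In case (a), let $G_n=J_{r_n}$. In case (b), let $G_n=(1-\kappa_n)J_{r_n}+\kappa_nP_n$, where

$$
\kappa_n=\min\{1,(\beta_n+\theta_n)^{1/2}\},\qquad P_nx=z+\min\Big\{1,\frac{\|x-z\|}{\|p_n-z\|}\Big\}(p_n-z).
$$

The mapping $P_n:C\to C$ is nonexpansive and fixes $z$ and $p_n$. In both cases $G_n-J_{r_n}\to0$ uniformly on bounded sets, and $\eta_n=\|p_n-G_np_n\|\le\theta_n$.

Define $f_n$ and $x_{n+1}$ recursively by (2.3) and

$$
f_n(x)=(1-\varepsilon_n)f(x)+\varepsilon_np_n,\qquad\varepsilon_n=\big(1+\#\{m\le n:d(x_m,D)\ge\rho\}\big)^{-1}.
$$

If $d(x_n,D)\ge\rho$ infinitely often, then $\varepsilon_n\to0$, so $(f_n,G_n)$ is a perturbation and we are done.

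Suppose otherwise. Then $\{x_n\}$ is bounded, and for large $n$ we have

$$
\varepsilon_n=\varepsilon>0,\qquad\|x_n-p_n\|\ge\rho,\qquad\|x_{n+1}-p_n\|\ge\rho.
$$

Apply Lemma 2.5 with $E=\mathbb N$. Summing its first alternative over $I_i$ would give $\delta i\le\sup_n\|x_n-p_n\|^2+M/i$ for all large $i$, which is impossible. So the second alternative holds along an infinite set, to which we now restrict $n$.

Put $\xi_n=J(x_{n+1}-p_n)$. By Lemma 2.1(iii),

$$
\begin{aligned}
\langle x_{n+1}-f_n(x_{n+1}),\xi_n\rangle&=(1-\varepsilon)\langle Bx_{n+1},\xi_n\rangle+\varepsilon\|x_{n+1}-p_n\|^2\\
&\ge(1-\varepsilon)\langle Bp_n,\xi_n\rangle+\varepsilon\rho^2.
\end{aligned}
$$

This contradicts the second alternative once we show that

$$
\liminf\langle Bp_n,\xi_n\rangle\ge0.\tag{2.9}
$$

In case (a), (2.9) holds by hypothesis, because $\{x_{n+1}\}\in\mathcal Z$.

In case (b), put $e_n=(z-p_n)/\|z-p_n\|$ and $\hat\xi_n=\xi_n/\|\xi_n\|$. Then $P_nx_n-p_n=t_ne_n$ with $0\le t_n\le\|x_n-p_n\|$. Using the second alternative and expanding $x_{n+1}$, we get

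$$
\begin{aligned}
\|x_n-p_n\|-\beta_n/\rho&\le\|x_{n+1}-p_n\|=\langle x_{n+1}-p_n,\hat\xi_n\rangle\\
&\le(1-\lambda_n\kappa_n)\|x_n-p_n\|+\lambda_n\kappa_nt_n\langle e_n,\hat\xi_n\rangle+O(\beta_n+\theta_n).
\end{aligned}
$$

Division by $\lambda_n\kappa_n>0$ yields $t_n\langle e_n,\hat\xi_n\rangle\ge\|x_n-p_n\|-o(1)$, and hence $\langle e_n,\hat\xi_n\rangle\to1$. Since $X^*$ is uniformly convex, $\hat\xi_n-Je_n\to0$ in norm. By hypothesis $\liminf\langle Bp_n,Je_n\rangle\ge0$, so (2.9) follows. ∎

We say that $w\in X$ is *normal along* $\{u_k\}\in\mathcal Z$ if

$$
\limsup\langle w,J(q_k-u_k)\rangle\le0\qquad\forall\{q_k\}\in\mathcal Z.
$$

**Lemma 2.8.** *Let $X$ be uniformly convex and satisfy (2.1). Let $\{u_k\},\{v_k\}\in\mathcal Z$. If $w$ is normal along $\{u_k\}$ and $\langle w,J(v_k-u_k)\rangle\to0$, then $w$ is normal along $\{v_k\}$.*

*Proof.* By (2.1), we may replace $u_k,v_k$ by $J_1u_k,J_1v_k$. So we may assume that there are $u_k'\in Au_k$ and $v_k'\in Av_k$ tending to $0$. Put $a_k=v_k-u_k$, and fix $\{q_k\}\in\mathcal Z$ and $\delta\in(0,1)$.

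Let $m_k=J_1(u_k+\delta(q_k-u_k))$. The vectors $(m_k-u_k)/\delta$ and $(q_k-m_k)/(1-\delta)$ have norm at most $\|q_k-u_k\|+o(1)$. Their convex combination with weights $\delta$ and $1-\delta$ is $q_k-u_k$. By Lemma 2.2 their difference tends to $0$, and therefore

$$
m_k':=u_k+\delta(q_k-u_k)-m_k\in Am_k,\qquad m_k'\to0.
$$

Choose $t_k\to\infty$ so slowly that $t_k(\|u_k'\|+\|v_k'\|+\|m_k'\|)\to0$, and set

$$
s_k=J_{t_k}\big(u_k+\delta(a_k+w)\big),\qquad b_k=\frac{s_k-u_k}{\delta},\qquad h_k=a_k+w-b_k.
$$

Since $u_k=J_{t_k}(u_k+t_ku_k')$, we have $\|b_k\|\le\|a_k+w\|+o(1)$. Also $\delta h_k/t_k\in As_k$, so $\{s_k\}\in\mathcal Z$. Put

$$
\tilde a_k=v_k-s_k=a_k-\delta b_k,\qquad c_k=\frac{m_k-s_k}{\delta}=q_k-v_k+(a_k-b_k)+o(1).
$$

For large $k$, the vectors $b_k,h_k,\tilde a_k,c_k$ lie in a ball whose radius does not depend on $\delta$.

Apply accretivity to the pair $(s_k,\delta h_k/t_k)$ and each of the pairs $(u_k,u_k')$, $(v_k,v_k')$, $(m_k,m_k')$. By the choice of $t_k$,

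$$
\liminf_k\langle h_k,Jb_k\rangle\ge0,\qquad\limsup_k\langle h_k,J\tilde a_k\rangle\le0,\qquad\limsup_k\langle h_k,Jc_k\rangle\le0.\tag{2.10}
$$

Normality along $\{u_k\}$, tested on $\{s_k\}$, gives $\limsup_k\langle w,Jb_k\rangle\le0$. Since $b_k-a_k=w-h_k$, this and the first two inequalities in (2.10) imply

$$
\limsup_k\langle b_k-a_k,Jb_k-J\tilde a_k\rangle\le\limsup_k|\langle w,J\tilde a_k\rangle|.
$$

The right-hand side tends to $0$ as $\delta\to0$, by (2.1) and $\langle w,Ja_k\rangle\to0$. Replacing $b_k-a_k$ by $b_k-\tilde a_k$ changes the left-hand side by $O(\delta)$. Lemma 2.2 therefore gives

$$
\sigma(\delta):=\limsup_k\|b_k-a_k\|\to0\qquad(\delta\to0).
$$

Finally,

$$
\limsup_k\|h_k-w\|=\limsup_k\|c_k-(q_k-v_k)\|=\sigma(\delta).
$$

The third inequality in (2.10) thus gives $\limsup_k\langle w,Jc_k\rangle\le\sigma(\delta)\limsup_k\|c_k\|$. Letting $\delta\to0$ and using (2.1), we conclude that $\limsup_k\langle w,J(q_k-v_k)\rangle\le0$. ∎

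**Lemma 2.9.** *Let $X$ be uniformly convex and satisfy (2.1), and let $z\in S$. Let $\mathcal S$ be the set of sequences $\{u_k\}\in\mathcal Z$ such that $Bu_k\to Bz$ and $-Bz$ is normal along $\{u_k\}$. Then the constant sequence $z$ belongs to $\mathcal S$, and*

$$
\{u_k\}\in\mathcal S,\quad\{v_k\}\in\mathcal Z,\quad\limsup\langle Bv_k,J(v_k-u_k)\rangle\le0\quad\Longrightarrow\quad\{v_k\}\in\mathcal S.
$$

*Proof.* The first assertion is (2.2) with $u=f(z)$. For the second, put $a_k=v_k-u_k$ and $c_k=f(v_k)-f(u_k)$. Then

$$
\langle Bv_k,Ja_k\rangle=\langle a_k-c_k,Ja_k\rangle+\langle Bz,Ja_k\rangle+o(1).
$$

The first term on the right is nonnegative, and the second has a nonnegative lower limit. Hence both tend to $0$. By Lemma 2.1(i),

$$
\|a_k\|^2\le\|(a_k+c_k)/2\|^2+\langle a_k-c_k,Ja_k\rangle.
$$

Since $\|c_k\|\le\|a_k\|$, Lemma 2.2 gives $Bv_k-Bu_k=a_k-c_k\to0$. It remains to apply Lemma 2.8 with $w=-Bz$. ∎

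## 3. Main Results

The first theorem does not require uniform convexity.

**Theorem 3.1.** *Let $X$ be smooth and reflexive, let $f:C\to C$ be nonexpansive, let $z\in F$, and assume* (C1)–(C3). *Consider the condition*

$$
\{v_k\}\in\mathcal Z,\quad\limsup\langle Bv_k,J(v_k-z)\rangle\le0\quad\Longrightarrow\quad v_k\to z.\tag{M}
$$

(i) *If* (M) *holds, then $S=\{z\}$. Moreover, for every $x_0\in C$ and every perturbation with $G_nz=z$, the sequence (2.3) satisfies*

$$
x_n\to z\iff\{x_n\}\text{ is bounded and }\beta_n(f(x_n)-x_n)\to0.
$$

*Both statements hold whenever $\beta_n\to0$.*

(ii) *Conversely, let $X$ be uniformly smooth, $\beta_n\to0$ and $x_0\in C$. If $x_n\to z$ for every perturbation with $G_nz=z$, then* (M) *holds.*

*Proof.* (i) If $x_n\to z$, then $T_nx_n\to z$, so

$$
\beta_n(x_n-f_n(x_n))=T_nx_n-x_{n+1}\to0.
$$

Hence $\beta_nBx_n\to0$. The reverse implication and the assertion for $\beta_n\to0$ are Lemma 2.6 with $D=\{z\}$.

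Applying (M) to constant sequences gives $S\subset\{z\}$. To see that $z\in S$, run (1.1) with $\alpha_n=1/2$, $r_n=1$ and $\beta_n=1/(n+2)$. The iterates converge to $z$, and for $p\in F$ inequality (2.4) reads

$$
\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\beta_n\langle Bx_n,J(x_{n+1}-p)\rangle.
$$

Since $J$ is norm-to-weak* continuous, the pairing tends to $\langle Bz,J(z-p)\rangle$. This limit cannot be positive, because $\sum\beta_n=\infty$.

(ii) If (M) fails, a subsequence of an offending sequence satisfies hypothesis (b) of Lemma 2.7. That lemma provides a perturbation with $G_nz=z$ for which $x_n\not\to z$. ∎

**Corollary 3.1.** *Let $X$ be of class* (R), *let $f$ be a contraction, and assume* (C1)–(C3). *Then (1.2) has a unique solution $z$, and (1.1) converges strongly to $z$ if and only if $\beta_n(f(x_n)-x_n)\to0$.*

*Proof.* Let $c$ be the contraction constant and $z$ the fixed point of $Q\circ f$. For $\{v_k\}\in\mathcal Z$,

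$$
(1-c)\|v_k-z\|^2\le\langle Bv_k,J(v_k-z)\rangle+\langle f(z)-z,J(v_k-z)\rangle.
$$

So (2.2) implies (M). The iterates are bounded, because

$$
\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|Bz\|/(1-c)\}.
$$

Now apply Theorem 3.1. ∎

**Remark 3.1.** Corollary 3.1 contains Theorem CPW. However, (M) is a condition on the pair $(A,f)$, and it can hold when $f$ contracts no distance and has no fixed point.

For example, let $C=X=L^p(0,1)$ with $1<p<\infty$, and take $h,w\in X$ positive almost everywhere. Put

$$
Px=\max\{-h,\min\{x,h\}\},\qquad A=I-P,\qquad f(x)=x+w.
$$

Then $F$ is the order interval $[-h,h]$ and $B$ is constant. We check (M) at $z=h$.

For $\{v_k\}\in\mathcal Z$ we have $\|v_k-Pv_k\|\le3\|v_k-J_1v_k\|\to0$, so by (2.1) we may assume $|v_k|\le h$. If $\|h-v_k\|\ge\varepsilon$ along a subsequence, the premise of (M) gives $\int w(h-v_k)^{p-1}\to0$ along it. A further subsequence converges to $h$ almost everywhere, and hence in norm by dominated convergence. This is a contradiction.

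We now allow $S$ to have more than one point, and we perturb only $f$. Call $\{v_k\}\in\mathcal Z$ an *approximating sequence* for (1.2) if

$$
\limsup\langle Bv_k,J(v_k-p)\rangle\le0\qquad\forall p\in F.
$$

We say that (1.2) is *well posed* if $d(v_k,S)\to0$ for every approximating sequence. Unlike (M), this restricts only those sequences which asymptotically satisfy all the inequalities in (1.2).

**Theorem 3.2.** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm. Let $f:C\to C$ be nonexpansive, and suppose that $S$ is nonempty and bounded. Fix parameters with*

$$
\limsup\alpha_n<1,\qquad\inf r_n>0,\qquad\beta_n\to0,\qquad\sum\beta_n=\infty.
$$

*Then the following are equivalent.*

(a) *The variational inequality (1.2) is well posed.*

(b) *For every $x_0\in C$ and all nonexpansive $f_n:C\to C$ converging to $f$ uniformly on bounded sets, the sequence*

$$
x_{n+1}=\beta_nf_n(x_n)+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n\big)
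$$

*satisfies $d(x_n,S)\to0$.*

*In particular, if (1.2) is well posed and has a unique solution, then (1.1) converges strongly to it.*

*Proof.* Conditions (C1)–(C3) hold. By Lemma 2.4 and strict convexity, $S=\operatorname{Fix}(Q\circ f)$ is closed and convex. Fix $z\in S$, and let $\mathcal S$ be as in Lemma 2.9. By definition, every $\{v_k\}\in\mathcal S$ satisfies

$$
\liminf\langle Bv_k,J(q_k-v_k)\rangle\ge0\qquad\forall\{q_k\}\in\mathcal Z.\tag{3.1}
$$

In particular, it is an approximating sequence.

Assume (a). We verify (2.7) for $D=S$. Let $\{v_k\}\in\mathcal Z$ and $\{p_k\}\subset S$ satisfy $\limsup\langle Bv_k,J(v_k-p_k)\rangle\le0$. Since $\langle Bp_k,J(p_k-z)\rangle\le0$, Lemma 2.9 gives $\{p_k\}\in\mathcal S$. A second application gives $\{v_k\}\in\mathcal S$. Hence $d(v_k,S)\to0$ by (a), and Lemma 2.6(ii) yields (b).

Now suppose that (a) fails. Then some approximating sequence satisfies $d(v_k,S)\ge2\rho>0$ for all $k$. Whenever $k(i)\to\infty$, Lemma 2.9 with the constant sequence $z$ shows that $\{v_{k(i)}\}\in\mathcal S$. By (3.1), hypothesis (a) of Lemma 2.7 holds with $D=S$. That lemma produces mappings $f_n$ for which (b) fails. ∎

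**Corollary 3.2.** *Let $X$ and the parameters be as in Theorem 3.2. Let $f:C\to C$ be nonexpansive with $S$ nonempty and bounded, which is automatic if $F$ or $f(C)$ is bounded. Suppose that $J_1$ or $f$ maps bounded subsets of $C$ to relatively compact sets. Then (1.1) satisfies $d(x_n,S)\to0$.*

*Proof.* If $F$ or $f(C)$ is bounded, then $Q\circ f$ has bounded range. The closed convex hull of this range is invariant, so $S$ is nonempty and bounded.

Let $\{v_k\}$ be an approximating sequence and $z\in S$. Then $v_k-J_1v_k\to0$, and $v_k-f(v_k)\to Bz$ by Lemma 2.9. Under either compactness assumption, $\{v_k\}$ is therefore relatively compact. Its cluster points solve (1.2), by the norm-to-weak* continuity of $J$. Thus (1.2) is well posed, and Theorem 3.2 applies. ∎

**Remark 3.2.** Lemma 2.9 can fail in a uniformly smooth space. Give $\mathbb R^2$ the norm whose unit ball is the sum of the Euclidean unit disc and the segment $[-e_2,e_2]$. Then $\|(s,t)\|\ge|s|$, with equality exactly when $|t|\le|s|$. Put

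$$
A=0,\qquad y=(1,1),\qquad f(x)=\max\{0,1-\|x-y\|\}\,e_1.
$$

The mapping $f$ is nonexpansive and $f(0)=0$. Since $\|se_1-y\|>1-s$ for $0<s\le1$, we have $S=\operatorname{Fix}(f)=\{0\}$, and (1.2) is well posed by compactness. Nevertheless, $By=e_2\ne B0$ and $\langle By,Jy\rangle=0$.

Thus, without uniform convexity, well-posedness and uniqueness need not imply (M). We do not characterize stability under perturbations of $f$ alone in such spaces.

**Remark 3.3.** The perturbations cannot be omitted from the necessity statements. In $\ell^2$, let $A=0$ and let $f$ be the diagonal operator with entries $1-1/k$. Under the parameter conditions of Theorem 3.2, (1.1) converges strongly to the unique solution $0$. Yet the unit vector basis is an approximating sequence, so (1.2) is not well posed and (M) fails.

## References

1. K. Aoyama and M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.*, **220** (2017), 803–816.
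2. H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315–1344.
3. R. E. Bruck, An iterative solution of a variational inequality for certain monotone operators in Hilbert space, *Bull. Amer. Math. Soc.*, **81** (1975), 890–892.
4. A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.*, **15** (2005), 555–572.
5. L. C. Ceng, A. Petruşel and M. M. Wong, Hybrid viscosity iterative approximation of zeros of m-accretive operators in Banach spaces, *Taiwanese J. Math.*, **15** (2011), 2459–2481.
6. Y. Censor, A. N. Iusem and S. A. Zenios, An interior point method with Bregman functions for the variational inequality problem with paramonotone operators, *Math. Programming*, **81** (1998), 373–400.
7. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
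8. U. Kohlenbach and P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.
9. B. Lemaire, Well-posedness, conditioning and regularization of minimization, inclusion and fixed-point problems, *Pliska Stud. Math. Bulgar.*, **12** (1998), 71–84.
10. E. S. Levitin and B. T. Polyak, Convergence of minimizing sequences in conditional extremum problems, *Soviet Math. Dokl.*, **7** (1966), 764–767.
11. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
12. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
13. A. Moudafi and P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, *Fixed Point Theory Appl.*, 2006, Article ID 95453.
14. N. Ogura and I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, *Numer. Funct. Anal. Optim.*, **24** (2003), 129–135.
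15. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287–292.
16. N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641–3645.
17. T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.*, **305** (2005), 227–239.
18. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.
19. W. Takahashi and Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, *J. Math. Anal. Appl.*, **104** (1984), 546–553.
20. F. Wang and H. Cui, On the contraction-proximal point algorithms with multi-parameters, *J. Global Optim.*, **54** (2012), 485–491.
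21. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
22. H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.*, **298** (2004), 279–291.
23. *Fast diagonal methods for hierarchical variational inequalities*, preprint, arXiv:2612.45819.
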